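# The Cost of Pairwise Fairness in Treatment Rules: Sharp Exponents for One, Two and Three Protected Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2025) obtain treatment rules from censored data by imputing survival times, projecting the treatment effect onto fairness constraints, and treating patients whose projected score is positive. We determine the worst-case survival cost of this population-level rule under pairwise demographic parity. We assume a bounded effect with margin exponent $\alpha$, a basis containing the group indicators, and a fixed positive tolerance, at most one twelfth of the study horizon for the lower bounds. Groups may be arbitrarily rare. Let $x$ be the excess of the true disparity over the tolerance plus the uniform error of the unconstrained fit. The worst-case regret has order $x^{q(1+\alpha)/(q+\alpha)}$. When the numbers of levels are unrestricted, $q=\infty$ for one protected attribute, $q=5/2$ for two, and $q=2$ for three or more. For two attributes we also find the sharp dependence on the numbers of levels. Consequently, constraints that the true effect already satisfies can amplify the cost of imputation error polynomially.

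## 1 Introduction

### 1.1 Background

A hospital may want its treatment scores to have similar means across racial groups, age bands and regions at once. Wang et al. (2025) offer a convenient procedure for right-censored outcomes. It fits the conditional average treatment effect (CATE) by constrained least squares, with one constraint for each pair of levels of a categorical attribute.

Their Theorem 3.3 bounds the survival lost to fairness by a term $T_2^{\gamma}$. Here $T_2$ is built from Lagrange multipliers, and

$$\gamma=\gamma(q)=\frac{q(1+\alpha)}{q+\alpha},\qquad \gamma(\infty)=1+\alpha .$$

The bound is stated for every $q\in[1,\infty]$, with unspecified constants. It does not say how much survival can be lost by removing a given small amount of unfairness, or which $q$ is valid uniformly over populations with rare groups. We answer both questions.

### 1.2 Related Works

The closest results are Theorem 3.3 of Wang et al. (2025) and its uncensored predecessor, Theorem 4.2 of Kim and Zubizarreta (2023). Both are upper bounds in terms of multipliers, and neither comes with a lower bound. Like them, we pass from score error to regret by the comparison argument of Audibert and Tsybakov (2007).

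Fitzsimons et al. (2018) fit regressions under several group-mean constraints. Kearns et al. (2018), Yang et al. (2020) and Molina and Loiseau (2022) study overlapping groups and the gap between marginal and intersectional fairness. Chzhen and Schreuder (2022) characterize the trade-off between squared risk and a distributional form of parity. Our question differs from these: we ask how strongly the fairness correction can concentrate on a few patients.

General error bounds for linear inequalities (Hoffman, 1952) have constants that depend on the constraint matrix, and hence on the population. Shrinking toward a strictly feasible point (Robinson, 1975) gives a uniform $L^2$ bound. We show that its exponent is optimal for three attributes and not for two.

Our two-attribute proof treats the levels as vertices of a graph, as Jochmans and Weidner (2019) do for two-way regression. It uses the standard argument behind Cheeger's inequality (Chung, 1997). Their analysis assumes good connectivity, whereas here the active constraints force it. Our three-attribute example adapts the doubling chain used to encode large coefficients in three-way tables (De Loera and Onn, 2006).

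### 1.3 Contributions

Under the assumptions of Section 2.2, with a fixed tolerance in $(0,1/12]$, we prove matching upper and lower bounds with the following exponents.

| Protected attributes | Best $q$ | Worst-case regret |
|---|---|---|
| One, or two of which one is binary | $\infty$ | $x^{1+\alpha}$ |
| Two, the smaller with a fixed number $L\ge3$ of levels | $3$ | $x^{3(1+\alpha)/(3+\alpha)}$ |
| Two, with unrestricted levels | $5/2$ | $x^{5(1+\alpha)/(5+2\alpha)}$ |
| Three or more, each allowed $5+2\log_2(1/x)$ levels | $2$ | $x^{2(1+\alpha)/(2+\alpha)}$ |

The main new tool is an $L^{5/2}$ bound on the fairness correction for two attributes. It requires no condition on their joint distribution.

## 2 Methodology

### 2.1 Motivating Example

Consider 1000 patients and two attributes with levels a, b, c. Effects are measured in days, and the tolerance is 100 days.

| Levels | (a,b) | (b,a) | (b,b) | (c,c) | (c,b) | (b,c) |
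|---|---|---|---|---|---|---|
| Patients | 100 | 100 | 789 | 9 | 1 | 1 |
| CATE | 14 | 196 | 105 | 105 | 215 | −5 |
| Fair score | 15 | 195 | 105 | 105 | 205 | 5 |

For each attribute the group means of the CATE span 102 days. Enforcing the tolerance for either attribute alone moves no score by more than 2 days. Enforcing both moves two scores by 10 days, and a patient who is harmed by the treatment now receives it. The last row can be checked from Lemma 2.1 with $u_1=-u_2=(-1,0,10)$.

### 2.2 Problem Setup

Let $W=(X,S_1,\dots,S_r)$ consist of covariates and $r$ protected attributes. Each attribute has finitely many levels, all of positive probability. Survival times are truncated at the end of the study, which we rescale to 1. The CATE $\tau(W)=\mathbb E[T(1)-T(0)\mid W]$ therefore satisfies $|\tau|\le1$.

The optimal rule is $g^*=\mathbb 1\{\tau>0\}$. If $\mathcal V(g)$ denotes mean survival under a rule $g$, its regret is

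$$\mathcal V(g^*)-\mathcal V(g)=\mathbb E\big[|\tau|\,\mathbb 1\{g\ne g^*\}\big].$$

For a score $y(W)$, define its level means and its disparity by

$$\bar y_j(s)=\mathbb E[y\mid S_j=s],\qquad D(y)=\max_{j,s,s'}\{\bar y_j(s)-\bar y_j(s')\}.$$

Pairwise demographic parity with tolerance $\delta$ means $D(y)\le\delta$.

Let $\mathcal B\subset L^2(\mathbb P)$ be the span of a finite basis, and let $\tau_0\in\mathcal B$ be the unconstrained least-squares fit. By Pythagoras' theorem, program (P) of Wang et al. with these constraints becomes

$$f=\arg\min\{\|y-\tau_0\|_2:\ y\in\mathcal B,\ D(y)\le\delta\}.\tag{P}$$

We call $f$ the *fair score*, $g_\delta=\mathbb 1\{f>0\}$ the *fair rule*, and $h=\tau_0-f$ the *correction*.

Their objective includes the imputation bias as an offset, which makes $\tau_0$ the projection of $\tau$ onto $\mathcal B$. That offset is unknown in practice. Without it, $\tau_0$ is the projection of the imputed CATE. The following assumptions cover both versions.

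- **(A1)** $\mathcal B$ contains every indicator $\mathbb 1\{S_j=s\}$.
- **(A2)** $\mathbb P(|\tau|\le z)\le(Mz)^\alpha$ for all $z\ge0$.
- **(A3)** $D(\tau)\le\delta+\eta$.
- **(A4)** $\|\tau_0-\tau\|_\infty\le\varepsilon$.

Thus $\eta\ge0$ bounds the unfairness to be removed, and $\varepsilon\ge0$ bounds the imputation and approximation error.

### 2.3 Optimality Conditions

Write $u^+=\max(u,0)$ and $u^-=\max(-u,0)$.

**Lemma 2.1.** *Assume (A1) and $\delta>0$. A function $f\in\mathcal B$ solves (P) if and only if $\tau_0-f=\sum_j u_j(S_j)$, where for each $j$:*

1. *$\mathbb E u_j(S_j)=0$;*
2. *all the means $\bar f_j(s)$ lie in some window $[\ell_j,\ell_j+\delta]$;*
3. *$\bar f_j(s)=\ell_j+\delta$ if $u_j(s)>0$, and $\bar f_j(s)=\ell_j$ if $u_j(s)<0$.*

All proofs are in the Appendix.

## 3 Theoretical Properties

### 3.1 Size of the Fairness Correction

**Theorem 3.1.** *Assume (A1), $\delta>0$, $\|\tau_0\|_\infty\le1$ and $D(\tau_0)\le\delta+\xi$ with $\xi\ge0$. There is an absolute constant $C$ such that:*

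*(i) For every $r$, $\|h\|_2\le\xi/\delta$.*

*(ii) If $r=1$, then $\|h\|_\infty\le\xi$.*

*(iii) If $r=2$, then $\mathbb E|h|^{5/2}\le C\delta^{-3}\xi^{5/2}$.*

*(iv) If $r=2$ and one attribute has at most $L$ levels, then $\mathbb E|h|^3\le CL\delta^{-3}\xi^3$. If $L=2$, then $\|h\|_\infty\le C\xi/\delta$.*

*For each $\delta\in(0,1/12]$ these exponents are optimal. The ratio $\|h\|_q/\xi$ is unbounded for $q>2$ with three attributes, for $q>5/2$ with two, and for $q>3$ with two attributes of three levels each.*

The exponent $5/2$ comes from the length $\omega$ of the overlap between the two windows in Lemma 2.1. A small overlap lets the correction concentrate, up to the bound $\mathbb E|h|^3\lesssim\xi\omega^{-2}\,\mathbb Eh^2$. It also forces some of the constrained groups to be rare, which gives $\mathbb Eh^2\lesssim\xi^2\omega$ for fixed $\delta$. Interpolation cancels $\omega$ exactly at $q=5/2$.

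### 3.2 Trade-off between Fairness and Survival Value

**Theorem 3.2.** *Fix $\alpha\in(0,\infty)$, $M\ge16$ and $\delta\in(0,1/12]$. Let $x=\eta+\varepsilon\in(0,1]$. Consider all populations, bases and fits that satisfy (A1)–(A4) and in which $S_j$ has at most $L_j\in\{2,3,\dots,\infty\}$ levels. Put $L=\min_jL_j$ and*

$$t_*=\begin{cases}x,& r=1,\ \text{or } r=2,\ L=2,\\[2pt] \min\{(Lx^3)^{1/(3+\alpha)},\ x^{5/(5+2\alpha)}\},& r=2,\ L\ge3,\\[2pt] x^{2/(2+\alpha)},& r\ge3,\ L\ge5+2\log_2(1/x).\end{cases}$$

*In each of these cases,*

$$\sup\{\mathcal V(g^*)-\mathcal V(g_\delta)\}\asymp t_*^{1+\alpha},\qquad \sup\mathbb P(g_\delta\ne g^*)\asymp t_*^{\alpha},$$

*with constants depending only on $\alpha$, $M$ and $\delta$. The upper bounds hold for all $\delta,M>0$, and the last one holds for any numbers of levels.*

Taking $\varepsilon=0$ gives the cost of fairness for the program exactly as Wang et al. state it. For two attributes, the cost grows with $L$ until $L$ has order $x^{-\alpha/(5+2\alpha)}$, and it saturates there.

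### 3.3 Effect of the Imputation Error

**Corollary 3.3.** *In Theorem 3.2, let the numbers of levels be unrestricted and let $\eta=0$, so that the true CATE satisfies every constraint. The unconstrained rule $\mathbb 1\{\tau_0>0\}$ has regret at most $M^\alpha\varepsilon^{1+\alpha}$. The fair rule has worst-case regret of order*

$$\varepsilon^{5(1+\alpha)/(5+2\alpha)}\quad(r=2),\qquad\qquad \varepsilon^{2(1+\alpha)/(2+\alpha)}\quad(r\ge3).$$

*These orders are attained with $\tau_0$ equal to the imputed CATE of a randomized trial with independent censoring, in which every imputed time is within $\varepsilon$ of the true time.*

### 3.4 Scope of the Results

**Rare groups are necessary.** In Theorem 3.1, suppose every level has probability at least $p$. Lemma 2.1 gives

$$\delta\sum_j\mathbb Eu_j^+(S_j)=\mathbb E[hf]\le\mathbb E[h\tau_0]\le\xi/\delta,$$

so $\|h\|_\infty\le\xi/(p\delta^2)$. The exponent $1+\alpha$ thus holds with a constant depending on $p$. Theorem 3.2 identifies what holds uniformly in $p$.

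**A positive tolerance is necessary.** Let $\delta=0$ and take two attributes with levels $1,\dots,L$. Give weight 1 to each ordered pair of adjacent levels, and weight $L$ to $(1,1)$ and to $(L,L)$. For $\tau=\tau_0=(S_1-S_2)/4-1/8$ we have $|\tau|\ge1/8$ and $D(\tau)=1/(2L+2)$. Since $S_1-S_2$ is orthogonal to every feasible score, $f\equiv-1/8$. The regret is then at least $1/48$ for every $L\ge2$.

**The lower bounds concern the least-squares rule.** In our examples $f$ has strictly the wrong sign on the mistreated patients, so every estimator consistent for $f$ inherits the bounds in the limit. They do not apply to every feasible score, because rescaling $\tau_0$ achieves feasibility without changing any decision.

## 4 Extremal Populations

An *amplifier* is a finite probability space of patient types with attributes, two functions $f^\circ$ and $h^\circ=\sum_ju_j(S_j)$, and a marked type $Z$. We require conditions 1–3 of Lemma 2.1 for $f^\circ$ and the $u_j$, together with

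$$|f^\circ-f^\circ(Z)|\le3\delta,\qquad D(h^\circ)\le5,\qquad h^\circ(Z)=\max|h^\circ|=:G.$$

We call $G$ the *gain*. Distinct types may have the same attribute values. Weights below are normalized to probabilities.

### 4.1 Two Attributes

Fix integers $N\ge K\ge1$. Both attributes take values in $\{*,0,1,\dots,K\}$. Let $u(*)=-1$ and $u(k)=Nk$, and set $u_1=u$, $u_2=-u$. Put $w_k=2$ for $1\le k<K$, $w_K=N+1+1/K$, and

$$R_k=\sum_{i=k}^Kw_i,\qquad Q=N\sum_{k=1}^Kkw_k,\qquad \nu=\frac{\delta}{3N}.$$

| Type $(S_1,S_2)$ | Weight | $f^\circ$ | $h^\circ$ |
|---|---|---|---|
| $(k,k-1)$, $1\le k\le K$ | $1$ | $\nu R_k$ | $N$ |
| $Z=(K,0)$ | $1/K$ | $0$ | $NK$ |
| $(*,0)$ | $Q$ | $\nu-\delta$ | $-1$ |
| $(K,K)$ | $N$ | $0$ | $0$ |
| $(0,0)$ | $3NQ$ | $0$ | $0$ |

Each type in the first three rows also has a mirror type. The mirror has the attributes exchanged, the same weight, and the opposite values of $f^\circ$ and $h^\circ$.

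**Proposition 4.1.** *This is an amplifier with $K+2$ levels per attribute, gain $NK$, and $\mathbb P(Z)\ge1/(20N^3K^2)$.*

### 4.2 Three Attributes

Fix $K\ge2$. All three attributes take values in $\{-K,\dots,K\}$. Let $u_1=u_2=u_3=u$, where $u$ is odd and $u(k)=2^k+(3/2)^k$ for $k\ge1$.

| Type $(S_1,S_2,S_3)$ | Weight | $f^\circ$ |
|---|---|---|
| $B_k=(k+1,-k,-k)$, $0\le k<K$ | $3^{-k}$ | $\delta\{5/2-2(2/3)^{K-1-k}\}$ |
| $Z=(K,0,0)$ | $z=2^{-K}/u(K)$ | $\delta/2$ |

Each listed triple generates six types of the stated weight: its three cyclic shifts and their negatives. The function $f^\circ$ is unchanged by shifts and changes sign under negation.

**Proposition 4.2.** *This is an amplifier with $2K+1$ levels per attribute, gain at least $2^K$, and $\mathbb P(Z)\ge4^{-K}/20$.*

## 5 Conclusion

For pairwise demographic parity at a small fixed positive tolerance, with group indicators in the basis, the best uniform exponent in the fairness cost of Wang et al. is $\gamma(\infty)$ for one attribute, $\gamma(5/2)$ for two, and $\gamma(2)$ for three or more. The same exponents govern uniform imputation error. We have not determined the sharp dependence on $\delta$, or the exponent for three or more attributes with a fixed number of levels.

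# Appendix

## A Proofs of the Upper Bounds

### Proof of Lemma 2.1

Let $e_{j,s}=\mathbb 1\{S_j=s\}/\mathbb P(S_j=s)$, which lies in $\mathcal B$. The constraints are the linear inequalities $\mathbb E[y(e_{j,s}-e_{j,s'})]\le\delta$. By the Karush–Kuhn–Tucker conditions, $\tau_0-f$ is a nonnegative combination of the functions $e_{j,s}-e_{j,s'}$ whose constraints are active. In an active pair, $s$ maximizes $\bar f_j$, $s'$ minimizes it, and the two values differ by $\delta$. Collecting terms by attribute gives conditions 1–3.

Conversely, assume these conditions, so that $f$ is feasible. Put $\lambda_j=\mathbb Eu_j^+(S_j)=\mathbb Eu_j^-(S_j)$. For every $y$,

$$\mathbb E[u_j(S_j)y]\le\lambda_jD(y),\qquad \mathbb E[u_j(S_j)f]=\lambda_j\delta.\tag{1}$$

Hence $\mathbb E[(\tau_0-f)(y-f)]\le0$ for all feasible $y$, which characterizes the projection. ∎

### Proof of Theorem 3.1(i)–(iv)

We may assume $h\neq0$, so $\delta<D(\tau_0)\le2$. The score $\delta\tau_0/(\delta+\xi)$ is feasible, which proves (i).

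The level means of $\tau_0$ for attribute $j$ lie in an interval of length $\delta+\xi$. Write it as $[\ell_j-\theta_j^-,\ \ell_j+\delta+\theta_j^+]$. Then $\theta_j^++\theta_j^-=\xi$, although either term may be negative. For each sign $\sigma\in\{+,-\}$, Lemma 2.1 gives

$$\sigma\bar h_j(s)\le\theta_j^\sigma\qquad\text{whenever }\sigma u_j(s)>0.\tag{2}$$

Suppose only one $u_j$ is nonzero. It takes both signs, and (2) gives $0<\max u_j^\sigma\le\theta_j^\sigma$ for both $\sigma$. Therefore $\|h\|_\infty\le\xi$. This proves (ii), and it proves (iii) and (iv) in this case. From now on $r=2$, and both $u_1$ and $u_2$ take both signs.

**Step 1: the graph of levels.** Let $V$ be the disjoint union of the two sets of levels, and let $w$ assign to each level its probability. For $\psi:V\to\mathbb R$, write

$$\nabla\psi=\psi(S_1)-\psi(S_2),\qquad \int\psi\,dw=\mathbb E[\psi(S_1)+\psi(S_2)].$$

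Let $\phi$ equal $u_1$ on the levels of $S_1$ and $-u_2$ on the levels of $S_2$. Then

$$h=\nabla\phi,\qquad |h|=|\nabla\phi^+|+|\nabla\phi^-|,\qquad \lambda:=\lambda_1+\lambda_2=\int\phi^+dw.$$

By (1),

$$\|h\|_2^2=\mathbb E[h\tau_0]-\mathbb E[hf]\le\xi\lambda.\tag{3}$$

A *test function of sign $\sigma$* is a function $\psi=\Psi(\phi^\sigma)$ with $\Psi$ nondecreasing and $\Psi(0)=0$. It is nonnegative, vanishes outside $\{\sigma\phi>0\}$, and satisfies $\sigma h\nabla\psi=|h||\nabla\psi|$.

**Step 2: active constraints force expansion.** Number the attributes so that $\ell_1\ge\ell_2$. The overall mean $m=\mathbb Ef=\mathbb E\tau_0$ belongs to both windows. Their intersection $[\ell_1,\ell_2+\delta]$ therefore has length $\omega\in[0,\delta]$. Let $c$ be its midpoint, and put

$$\omega_-=\omega,\qquad \omega_+=2\delta-\omega\ge\delta.$$

Since $|c-m|\le\delta/2\le1$, we have $|\tau_0-c|\le3$.

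On $\{\sigma\phi>0\}$, the level mean of $f-c$ equals $\sigma\omega_\sigma/2$ at levels of $S_1$ and $-\sigma\omega_\sigma/2$ at levels of $S_2$. For a test function of sign $\sigma$, this gives

$$\frac{\omega_\sigma}{2}\int\psi\,dw=\sigma\mathbb E[(f-c)\nabla\psi]\le\sigma\mathbb E[(\tau_0-c)\nabla\psi],$$

where we used $\sigma h\nabla\psi\ge0$. Hence

$$\omega_\sigma\int\psi\,dw\le6\,\mathbb E|\nabla\psi|.\tag{4}$$

**Step 3: a small overlap makes the correction small in $L^2$.** Averaging the level means of $f$ gives

$$m-\ell_1\ge\delta\,\mathbb P(u_1(S_1)>0),\qquad \ell_2+\delta-m\ge\delta\,\mathbb P(u_2(S_2)<0).$$

Adding these inequalities yields

$$0<w\{\phi>0\}\le\omega/\delta.\tag{5}$$

Apply (4) to $\phi^+$. The variable $\nabla\phi^+$ vanishes outside an event of probability at most $\omega/\delta$, so Cauchy–Schwarz gives $\delta\lambda\le6\sqrt{\omega/\delta}\,\|h\|_2$. Together with (3),

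$$\|h\|_2^2\le36\,\xi^2\omega/\delta^3.\tag{6}$$

Next take $\psi=(\phi^\sigma)^2$. Factoring the difference of squares gives $\mathbb E|\nabla\psi|\le\|h\|_2\,(2\int\psi\,dw)^{1/2}$. Combining this with (4),

$$\int(\phi^\sigma)^2dw\le\frac{72\|h\|_2^2}{\omega_\sigma^2},\qquad \mathbb E\big|\nabla(\phi^\sigma)^2\big|\le\frac{12\|h\|_2^2}{\omega_\sigma}.\tag{7}$$

**Step 4: the windows move little.** Evaluate (2) at a level maximizing $u_j^\sigma$. This gives

$$\max u_j^\sigma-\max u_{3-j}^{-\sigma}\le\theta_j^\sigma.\tag{8}$$

Put $\rho_\sigma=\theta_1^\sigma+\theta_2^{-\sigma}$. Adding (8) for $(1,\sigma)$ and $(2,-\sigma)$ shows that $\rho_\sigma\ge0$. Since $\rho_++\rho_-=2\xi$, we obtain $0\le\rho_\sigma\le2\xi$.

Consider the two numbers $\theta_1^+\lambda_1$ and $\theta_2^-\lambda_2$. By (2), they are at least $\mathbb E[hu_1^+(S_1)]$ and $-\mathbb E[hu_2^-(S_2)]$, respectively. By Cauchy–Schwarz, (7) and (3), each is therefore at least

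$$-\|h\|_2\Big(\int(\phi^+)^2dw\Big)^{1/2}\ge-9\xi\lambda/\delta.$$

Their sum is at most $\xi\lambda\le2\xi\lambda/\delta$, because (2) also gives

$$0\le-\mathbb E[h\nabla\phi^-]\le\theta_1^-\lambda_1+\theta_2^+\lambda_2=\xi\lambda-\theta_1^+\lambda_1-\theta_2^-\lambda_2.$$

Both numbers thus have absolute value at most $11\xi\lambda/\delta$. One of $\lambda_1,\lambda_2$ is at least $\lambda/2$, so one of $|\theta_1^+|,|\theta_2^-|$ is at most $22\xi/\delta$. The relations $0\le\rho_+\le2\xi$ and $\theta_j^++\theta_j^-=\xi$ now give

$$\Theta:=\max_{j,\sigma}|\theta_j^\sigma|\le22\xi/\delta+3\xi\le28\xi/\delta.\tag{9}$$

**Step 5: a weighted bound on $h$.** For a test function of sign $\sigma$, (2) yields

$$\mathbb E\big[|h||\nabla\psi|\big]\le\theta_1^\sigma\,\mathbb E\psi(S_1)+\theta_2^{-\sigma}\,\mathbb E\psi(S_2)=\theta_1^\sigma\,\mathbb E\nabla\psi+\rho_\sigma\,\mathbb E\psi(S_2).$$

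By (9) and (4), the right side is at most $(28\xi/\delta+12\xi/\omega_\sigma)\,\mathbb E|\nabla\psi|$. Therefore

$$\mathbb E\big[|h||\nabla\psi|\big]\le H_\sigma\,\mathbb E|\nabla\psi|,\qquad H_+=\frac{40\xi}{\delta}\le H_-=\frac{40\xi}{\omega}.\tag{10}$$

**Step 6: proof of (iii).** For $a,b\ge0$ we have $(a-b)^2\le|a^2-b^2|$. Hence $h^2\le2\sum_\sigma|\nabla(\phi^\sigma)^2|$. Multiply by $|h|$ and apply (10) and (7):

$$\mathbb E|h|^3\le\sum_\sigma\frac{24H_\sigma}{\omega_\sigma}\|h\|_2^2\le\frac{1920\,\xi}{\omega^2}\|h\|_2^2.$$

Cauchy–Schwarz and (6) give

$$\mathbb E|h|^{5/2}\le\big(\mathbb Eh^2\cdot\mathbb E|h|^3\big)^{1/2}\le\frac{44\sqrt\xi}{\omega}\|h\|_2^2\le\frac{1584\,\xi^{5/2}}{\delta^3}.$$

**Step 7: proof of (iv).** Let $S_j$ have at most $L$ levels. Consider the set consisting of 0 and the values of $\phi^\sigma$ on these levels. Let $a<b$ be consecutive elements of it, and take $\psi=\mathbb 1\{\phi^\sigma>(a+b)/2\}$.

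By (4) and (5), $\mathbb E|\nabla\psi|>0$. Since $\phi^\sigma(S_j)$ never lies in $(a,b)$, we have $|h|\ge(b-a)/2$ wherever $\nabla\psi\ne0$. Thus (10) gives

$$b-a\le2H_\sigma.\tag{11}$$

Summing the gaps shows that $\|u_j\|_\infty\le2LH_-$. By (8) and (9),

$$\|h\|_\infty\le2\|u_j\|_\infty+\Theta\le188L\xi/\omega.\tag{12}$$

Multiplying by (6) proves the third-moment bound.

Finally, suppose $S_j$ is binary. Then $\phi$ is positive at one of its levels, $v_+$, and negative at the other, $v_-$. By (11), $\phi(v_+)\le80\xi/\delta$. There are two cases.

- If $\omega\ge\delta/2$, then (11) also gives $|\phi(v_-)|\le160\xi/\delta$.
- If $\omega<\delta/2$, then (5) gives $w(v_+)<1/2$. Since $\mathbb Eu_j(S_j)=0$, it follows that $|\phi(v_-)|\le\phi(v_+)$.

In both cases, the first inequality of (12) gives $\|h\|_\infty\le348\xi/\delta$. ∎

### Proof of the upper bounds in Theorem 3.2 and Corollary 3.3

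We have $\|\tau_0\|_\infty\le2$ and $D(\tau_0)\le\delta+2x$. Apply Theorem 3.1 to $\tau_0/2$ with tolerance $\delta/2$ and $\xi=x$. By homogeneity and (A4), $\|\tau-f\|_q\le\Delta$, where:

- $\Delta=C_\delta x$ with $q=\infty$, $5/2$ and $2$ in the three respective cases;
- in the second case, also $\Delta=C_\delta L^{1/3}x$ with $q=3$.

On $\{g_\delta\ne g^*\}$ we have $|\tau|\le|\tau-f|$. For finite $q$, split this event according to whether $|\tau|\le t$, and use (A2) and Markov's inequality:

$$\mathbb P(g_\delta\ne g^*)\le(Mt)^\alpha+\Delta^qt^{-q},\qquad \mathcal V(g^*)-\mathcal V(g_\delta)\le t(Mt)^\alpha+\Delta^qt^{1-q}.$$

Taking $t=\Delta^{q/(q+\alpha)}$ gives the stated bounds. For $q=\infty$, take $t=\Delta$, and the second terms are absent. The same argument with $\tau_0$ in place of $f$ and $\Delta=\varepsilon$ bounds the regret of the unconstrained rule. ∎

## B Proofs of the Lower Bounds

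### Proof of Proposition 4.1

For the first attribute, level $k\ge1$ has weight $w_k$, level $*$ has weight $Q$, and level 0 has some weight $w_0\ge3NQ$. The definition of $Q$ gives $\mathbb Eu(S_1)=0$. We also have

$$R_1\le2K+N\le3N,\qquad \max(R_1,2N)\le Q\le3N^2K.$$

Put $R_{K+1}=0$. The means of $f^\circ$ for the first attribute are:

- $\nu(R_k-R_{k+1})/w_k=\nu$ at each level $k\ge1$;
- $\nu-\delta$ at level $*$;
- $\{(\delta-\nu)Q-\nu R_1\}/w_0\in[0,\nu]$ at level 0.

So conditions 1–3 hold with the window $[\nu-\delta,\nu]$. For the second attribute the weights are the same, while the means and $u$ are negated. The conditions hold there too.

The means of $h^\circ$ for the first attribute are 0 at levels $1\le k<K$, $2N/w_K\in(0,2)$ at level $K$, $-1$ at level $*$, and $(Q-2N)/w_0\in[0,1]$ at level 0. By the same symmetry, $D(h^\circ)\le3$. Moreover, $|f^\circ|\le\delta$, $f^\circ(Z)=0$ and $h^\circ(Z)=\max|h^\circ|=NK$.

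The total weight is $2K+2/K+N+2Q+3NQ\le20N^3K$, and $Z$ has weight $1/K$. ∎

### Proof of Proposition 4.2

Let $y$ be any function on the types that is invariant under shifts and odd under negation. For every attribute, $\bar y_j$ is odd, and

$$\bar y_j(k)=\frac{3y(B_{k-1})-2y(B_k)}5\quad(1\le k<K),\qquad \bar y_j(K)=\frac{3^{1-K}y(B_{K-1})+z\,y(Z)}{3^{1-K}+z}.$$

For $y=f^\circ$, all these values equal $\delta/2$. By symmetry, $\mathbb Eu(S_j)=0$. Conditions 1–3 therefore hold with the window $[-\delta/2,\delta/2]$. Since $|f^\circ|\le5\delta/2$, we have $|f^\circ-f^\circ(Z)|\le3\delta$.

The values of $h^\circ$ are

$$h^\circ(B_0)=\tfrac72,\qquad h^\circ(B_k)=-\tfrac12(3/2)^k\quad(k\ge1),\qquad h^\circ(Z)=u(K).$$

The last is the largest in absolute value. The level means of $h^\circ$ are $12/5$ at level 1 and 0 at levels $2,\dots,K$, so $D(h^\circ)=24/5$.

Finally, $2^K\le u(K)\le2^{K+1}$, so $z\ge4^{-K}/2$. The total weight is at most $6(3/2+z)\le10$. ∎

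### Proof of optimality in Theorem 3.1

Given an amplifier, let $\mathcal B$ contain all functions of the type, and set $\tau_0=f^\circ+\xi h^\circ/5$. For small $\xi>0$ the hypotheses hold, and Lemma 2.1 gives $h=\xi h^\circ/5$. Hence

$$\|h\|_q/\xi\ge G\,\mathbb P(Z)^{1/q}/5.$$

In Proposition 4.2 this diverges as $K\to\infty$ if $q>2$. In Proposition 4.1 it diverges as $N=K\to\infty$ if $q>5/2$, and as $N\to\infty$ with $K=1$ if $q>3$. ∎

### From amplifiers to regret

**Lemma B.1.** *In the setting of Theorem 3.2, suppose an amplifier with the permitted numbers of levels has gain $G\ge t_*/x$. Put $t=\delta t_*/100$ and $\pi=\min\{\mathbb P(Z),t^\alpha\}$. Then some instance satisfying (A1)–(A4) has*

$$\mathbb P(g_\delta\ne g^*)\ge\pi,\qquad \mathcal V(g^*)-\mathcal V(g_\delta)\ge t\pi/4.$$

*The instance can be realized by a trial as described in Corollary 3.3.*

*Proof.* Split off a portion $Z'$ of type $Z$ with probability $\pi$. Let $\zeta$ equal 0 on $Z'$ and an independent fair sign elsewhere. Let $X$ record the type and $\zeta$, and let $\mathcal B$ contain all functions of $W$. Define

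$$f=f^\circ-f^\circ(Z)-\frac t2+\frac\zeta2,\qquad \tau_0=f+\frac tG\,h^\circ.$$

Since $\zeta$ has mean zero within each type, the level means of $f$ and $f^\circ$ differ by a constant. By Lemma 2.1, $f$ is the fair score for $\tau_0$. Also,

$$D(\tau_0)\le\delta+5t/G\le\delta(1+x/20).$$

On $Z'$ we have $f=-t/2$ and $\tau_0=t/2$. Off $Z'$ we have $|\tau_0-\zeta/2|\le3\delta+3t/2\le3/8$, so $1/8\le|\tau_0|\le7/8$.

If $\eta\ge x/2$, set $\tau=\tau_0$. Otherwise $\varepsilon\ge x/2$, and we set $\tau=\tau_0/(1+x/20)$. In both cases (A3) and (A4) hold, and $|\tau-\tau_0|\le1/20$.

We have $\tau\ge t/4$ on $Z'$ and $|\tau|\ge1/16$ elsewhere. Hence $\mathbb P(|\tau|\le z)$ vanishes for $z<t/4$, and it is at most $t^\alpha\le(4z)^\alpha$ for $t/4\le z<1/16$. Since $M\ge16$, (A2) holds. Patients in $Z'$ benefit from treatment and do not receive it, which gives both inequalities.

To realize the instance, randomize the treatment and let

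$$T(a)=\frac{1+(2a-1)\tau}{2}\in\Big[\frac1{16},\frac{15}{16}\Big].$$

Let the censoring time be $1/32$ or 1 with equal probabilities, independently of everything else. For a censored patient in arm $a$, impute $\{1+(2a-1)(2\tau_0-\tau)\}/2$. This value lies in $(1/32,1)$ and differs from $T(a)$ by $|\tau_0-\tau|\le\varepsilon$. The imputed CATE is $\tfrac12\tau+\tfrac12(2\tau_0-\tau)=\tau_0$. ∎

### Proof of the lower bounds in Theorem 3.2 and Corollary 3.3

Put $y=t_*/x\in[1,1/x]$. By Lemma B.1, it suffices to find an amplifier with $G\ge y$ and with $\mathbb P(Z)$ at least an absolute constant times $t_*^\alpha$. Any unused attributes are taken to be constant.

*First case.* Here $y=1$. Take one attribute with two equally likely levels, on which $f^\circ=\pm\delta/2$ and $h^\circ=\pm1$. Then $G=1$ and $\mathbb P(Z)=1/2$.

*Second case.* The definition of $t_*$ gives $t_*^\alpha\le\min(L,\sqrt y)\,y^{-3}$. In Proposition 4.1 choose

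$$K=\min(L-2,\lfloor\sqrt y\rfloor),\qquad N=\lceil y/K\rceil.$$

Then $N\ge K\ge\min(L,\sqrt y)/3$ and $y\le NK\le2y$. Consequently,

$$\mathbb P(Z)\ge\frac{K}{20(NK)^3}\ge\frac{t_*^\alpha}{480}.$$

*Third case.* Here $t_*^\alpha=y^{-2}$. In Proposition 4.2 choose $K=\max(2,\lceil\log_2y\rceil)$. Then $2K+1\le5+2\log_2(1/x)\le L$ and $y\le2^K\le4y$. Hence $G\ge y$ and $\mathbb P(Z)\ge t_*^\alpha/320$.

This proves Theorem 3.2. Corollary 3.3 is the case $\eta=0$, $L=\infty$. ∎
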